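# How Many Augmented Variables Are Needed for Distributed Optimization Over Unbalanced Digraphs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ nodes mix their states with row-stochastic weights, they minimize a sum of local objectives with unknown coefficients. The epigraph form of Xie, You, Song and Wu removes this bias with $n$ augmented variables, and they ask whether this number can be reduced. We prove that no convex or monotone reformulation reduces it by more than a constant factor, even if the coefficients differ by a factor of at most $1+\delta$ for an arbitrarily small $\delta$. For approximate solutions we find a threshold. On a quadratic test problem, $o(\delta n/\log^2 n)$ variables give asymptotically the same worst-case error as no augmented variable at all, whereas $\ell\lceil\delta n\rceil$ variables give error $2^{-\ell}$. The same lower bounds hold for the total number of reals that a node broadcasts in any deterministic algorithm based on weighted sums. The main tool is a Helly-type theorem for reweighted sums of monotone maps.

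## 1. Introduction

Networks of sensors, robots and processors often have to agree on a decision that minimizes a sum of private costs. Over a directed graph (digraph), a node can normalize the weights of its incoming messages, but it may not know who receives its own. The weighting matrix is then only row-stochastic, and the distributed gradient descent (DGD) of Nedić and Ozdaglar (2009) minimizes a wrongly weighted sum.

If out-degrees are known, push-sum removes the bias with one extra scalar (Nedić and Olshevsky, 2015). Otherwise, the standard remedies attach $n$ extra numbers to every message. Mai and Abed (2016) and Xi et al. (2018) use them to estimate the Perron vector. Liang et al. (2025) use them to steer the limiting weights over time-varying digraphs. Xie et al. (2017, 2018) instead rewrite the problem in an epigraph form whose solution does not depend on the weights. The 2017 paper leaves open whether the number of augmented variables must grow with the network.

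Existing lower bounds do not decide this. Hendrickx and Tsitsiklis (2015) treat nodes without identifiers. Kuhn and Oshman (2011) count bits, whereas a real variable can carry arbitrarily many bits and a reformulation may be iterated forever. The minimal lifting theorems of Ryu (2020) and Malitsky and Tam (2023) concern linear combinations of resolvents. The dimension bounds of Mount and Reiter (1974) need regularity of the encoding.

This paper allows each node to turn its data into any convex function and any monotone map on $\mathbb R^d$, with no regularity in the data. Suppose that the unknown weights lie in $[1,1+\delta]$. We prove two statements.

- Exactness requires $d\ge (n-1)/3$ for every $\delta>0$. The epigraph form is therefore optimal up to a constant factor.
- On the test problem, the smallest worst-case error with $d=o(\delta n/\log^2n)$ is $(1-o(1))\,\delta/(4+2\delta)$. This error is attained without augmented variables, and the threshold $\delta n$ is tight up to logarithmic factors.

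Both lower bounds also hold for arbitrary deterministic algorithms that mix $d$ reals for $T$ rounds, with $dT$ in place of $d$.

Section 2 states the problem and recalls the epigraph form. Section 3 defines the two classes of schemes, and Section 4 proves the lower bounds. Section 5 gives examples on their sharpness, and Section 6 concludes.

**Notation**: We write $[n]=\{1,\dots,n\}$, $\bar b=\frac1n\sum_i b_i$, and $1_n$ for the all-ones vector. The indicator $\iota_C$ is $0$ on $C$ and $+\infty$ elsewhere. A map $G$ is *monotone* if $(G(\theta)-G(\theta'))^T(\theta-\theta')\ge0$ for all $\theta,\theta'$. It is *strongly monotone* if $G-\mu\,\mathrm{id}$ is monotone for some $\mu>0$. Logarithms are natural and $n\ge2$.

## 2. Problem Formulation and Motivation

### 2.1 Distributed optimization with unknown weights

The nodes wish to solve
$$\min_{x\in X}\ \sum_{i=1}^n f_i(x)\quad\text{s.t.}\quad g_i(x)\preceq0,\ \ i\in[n],\tag{1}$$
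where $X\subseteq\mathbb R^m$ is closed and convex, and the convex functions $f_i,g_i$ are private to node $i$. Node $j$ combines the messages $z_i$ into $\sum_i a_{ji}z_i$, where $A=\{a_{ji}\}$ is row-stochastic and adapted to a strongly connected digraph with self-loops. Its Perron vector $\pi\succ0$ satisfies $\pi^TA=\pi^T$. We say that the *imbalance is at most* $\delta\in(0,1]$ if $\pi$ can be scaled into $[1,1+\delta]^n$.

Every $\pi\succ0$ occurs on every such digraph. Indeed, if $A$ has Perron vector $\pi^0$, then $I-\epsilon\,\mathrm{diag}(\pi^0_i/\pi_i)(I-A)$ is a weighting matrix with Perron vector $\pi$ for small $\epsilon>0$.

Our lower bounds use only the *test problem*
$$m=1,\qquad f_i(x)=(x-b_i)^2,\qquad b_i\in[0,1],\tag{2}$$
without constraints. Its solution is $\bar b$, and we call $b$ the *input*. It embeds in any dimension $m$, so the bounds apply to every method for (1).

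### 2.2 Review of the epigraph form and motivation

With diminishing steps, DGD minimizes $\sum_i\pi_if_i$. Xie et al. (2017) introduce $t\in\mathbb R^n$ and give node $i$ the common objective $1_n^Tt$ together with the local set
$$\Theta_i=\{(x,t)\mid x\in X,\ f_i(x)\le t_i,\ g_i(x)\preceq0\}.$$
Reweighting changes neither a common objective nor a constraint. The weighted problem therefore solves (1) for every $\pi$, in dimension $m+n$.

One might hope to save variables by using penalties, multipliers or coded data, especially when the digraph is nearly balanced. The examples in Section 5 show that such devices do save variables for approximate solutions. A convincing lower bound must therefore allow all of them.

## 3. Distributed Schemes with Augmented Variables

### 3.1 Reformulations

**Definition 1.** In a *reformulation of dimension* $d$, node $i$ turns its data into a closed proper convex function $h_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ and a continuous monotone map $\Phi_i:\mathbb R^d\to\mathbb R^d$. Let $\Theta(b,\pi)$ be the set of $\theta\in\bigcap_i\operatorname{dom}h_i$ with
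$$\sum_{i=1}^n\pi_i\big[\Phi_i(\theta)^T(\theta'-\theta)+h_i(\theta')-h_i(\theta)\big]\ge0\quad\text{for all }\theta'.\tag{3}$$
This set must be nonempty and bounded for all inputs and all $\pi\in[1,1+\delta]^n$. The answer is read off by a map $P$ on $\mathbb R^d$. The *error* is the supremum of $|P(\theta)-\bar b|$ over these $b,\pi$ and all $\theta\in\Theta(b,\pi)$.

**Remark 1.**

(a) If all $\Phi_i=0$, then (3) says that $\theta$ minimizes $\sum_i\pi_ih_i$. The epigraph form has $h_i=1_n^Tt+\iota_{\Theta_i}$. Nonzero maps $\Phi_i$ cover smooth convex-concave saddle-point formulations.

(b) The rule $b_i\mapsto(h_i,\Phi_i)$ may depend on $i$, $n$ and $\delta$, but not on the weights. Neither this rule nor $P$ needs to be continuous or measurable. No constraint qualification is assumed.

For a common objective, the answer follows from the argument behind Lovász's colourful Helly theorem (see Bárány, 1982).

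**Proposition 1** (Common objective). *Let $\Phi_i=0$ and $h_i=f_0+\iota_{\Theta_i(b_i)}$, where $f_0$ is a fixed finite convex function. For $d\le n$, the smallest error of such a reformulation is $(n-d)/(2n)$.*

*Proof.* Order the points of $\mathbb R^d$ lexicographically by $(f_0(\theta),\theta_1,\dots,\theta_d)$. Let $\theta(b)$ be the least feasible point, and choose $b\in\{0,1\}^n$ for which it is greatest. The points that precede $\theta(b)$ form a convex set disjoint from $\bigcap_i\Theta_i(b_i)\ne\varnothing$. By Helly's theorem, this set already misses the intersection of $d$ of the $\Theta_i(b_i)$.

If a binary input $b'$ agrees with $b$ on those $d$ nodes, then $\theta(b')$ cannot precede $\theta(b)$. By maximality, $\theta(b')=\theta(b)$. Setting the other inputs all to $0$, and then all to $1$, gives the lower bound. It is attained by imposing $\theta_i=b_i$ for $i\le d$ and guessing $1/2$ for the other inputs. ∎

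This argument fails for different local objectives, because then all $n$ nodes can influence the solution even when $d=1$.

### 3.2 Algorithms based on weighted sums

**Definition 2.** In an *algorithm with $d$ variables and $T$ rounds*, node $i$ computes in round $k$ a message $z_i^k\in\mathbb R^d$ from its data and everything it has received, by an arbitrary deterministic rule. Node $j$ then receives only $\sum_i a_{ji}^kz_i^k$. After round $T$, node $1$ outputs an estimate of $\bar b$. The *error* is the worst case over all inputs and all matrices
$$A^k=1_n(\pi^k)^T/(1_n^T\pi^k),\qquad \pi^k\in[1,1+\delta]^n.$$

**Remark 2.** These matrices describe complete digraphs that reach consensus in one round, so slow mixing plays no role in our bounds. Memory, computation and precision are unlimited. On problem (2), DGD and the row-stochastic methods cited in Section 1 all have this form.

A *scheme of width* $D$ is either a reformulation with $d=D$ or an algorithm with $dT=D$. The benchmark is
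$$e_\delta=\frac{\delta}{4+2\delta}.$$

**Proposition 2** (No augmented variable). *Both kinds of scheme achieve error at most $e_\delta$ with width $1$.*

*Proof.* Take $h_i=f_i$, or one round with $z_i^1=b_i$. The result is $\theta=\sum_i\pi_ib_i/\sum_i\pi_i$. If $\theta\in\{0,1\}$, then $\bar b=\theta$. Otherwise $\bar b/(1-\bar b)$ is within a factor $1+\delta$ of $\theta/(1-\theta)$. This confines $\bar b$ to an interval, which is longest for $\theta=1/2$ and then has length $\delta/(2+\delta)$. Output its midpoint. ∎

## 4. Lower Bound Analysis

**Theorem 1** (Cost of unknown weights). *There is an absolute constant $c>0$ such that the following holds for all $\delta,\eta\in(0,1]$ and every scheme of width $D\ge1$.*

*(a) If $D\le c\,\eta^4\delta n/\log^2n$, the error is at least $(1-\eta)e_\delta$.*

*(b) If $D<(n-1)/3$, the error is at least a positive number that depends only on $n$ and $\delta$.*

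We construct two inputs that produce the same outcome under suitable weights. Lemma 1 finds one outcome shared by many inputs, which gives (b). These inputs might all have the same mean. For (a), Lemmas 2 and 3 turn them into two inputs whose means are far apart. Lemma 4 removes a smoothness assumption.

The first lemma is in the spirit of the fractional Helly theorem (Katchalski and Liu, 1979). Its bound does not depend on the size or conditioning of the maps. The proof compares densities of randomly perturbed solutions, a device also used for objective perturbation in differential privacy (Chaudhuri et al., 2011).

**Lemma 1** (Shared solution). *Let $G_1,\dots,G_Q:\mathbb R^d\to\mathbb R^d$ be $C^1$ and strongly monotone. Let $d\le n$ and $\alpha\in(0,1]$, and let $\mathcal I$ be a family of $n$-element subsets of $[Q]$. Then there is a point $\theta$ such that, for at least*
$$\Big(\frac{\alpha}{(5n)^9Q^3}\Big)^{d}\,|\mathcal I|$$
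*sets $I\in\mathcal I$, some $\pi\in[1,1+\alpha]^I$ satisfies $\sum_{i\in I}\pi_iG_i(\theta)=0$.*

*Proof.* Fix $\epsilon>0$. For a nonempty $R\subseteq[Q]$, draw $(\lambda,y)\in\mathbb R_+^R\times\mathbb R^d$ from a density $\omega$, and let $\theta$ solve
$$\sum_{i\in R}\lambda_iG_i(\theta)+\epsilon y=0.\tag{4}$$
For $\lambda\neq0$, the map $\sum_i\lambda_iG_i$ is $C^1$ and strongly monotone, hence a diffeomorphism of $\mathbb R^d$. So $\theta$ has the density
$$q(\theta)=\epsilon^{-d}\int\omega(\lambda,y(\lambda))\,\Big|\det\sum_{i\in R}\lambda_iG_i'(\theta)\Big|\,d\lambda,\tag{5}$$
where $y(\lambda)$ is given by (4). We use two choices of $\omega$:

- $q_I$ is the density for $R=I$ and $\omega$ uniform on $[1,1+\alpha]^I\times[-1,1]^d$.
- $\tilde q_R$ is the density for $\omega$ uniform on $[0,2n+1]^R\times[-2,2]^d$.

We claim that for every $I$ and $\theta$ there is a set $R\subseteq I$ with $1\le|R|\le3d$ and
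$$q_I(\theta)\le K\tilde q_R(\theta),\qquad K=\big((5n)^9/\alpha\big)^d.\tag{6}$$

*Coordinates.* We may assume $q_I(\theta)>0$. Then (4) holds with $R=I$ for some $(\pi,y^0)\in[1,1+\alpha]^I\times[-1,1]^d$. Regard (4) as a linear system in the $n+d$ unknowns $(\lambda,y)$. Choose $d$ columns with the largest absolute determinant $\Delta$; note that $\Delta\ge\epsilon^d$. Call their unknowns *basic*, and collect the other, *free*, unknowns in $\xi\in\mathbb R^n$. By Cramer's rule, each basic unknown is a linear function of $\xi$ with coefficients in $[-1,1]$.

The measure $d\xi/\Delta$ on the solution space does not depend on the choice of basic columns. Formula (5) corresponds to taking $y$ as basic. Hence, whenever $R\subseteq I$ contains the indices of all basic $\lambda_i$,
$$q(\theta)=\frac1\Delta\int\omega\,|p(\xi)|\,d\xi,\qquad p(\xi)=\det\sum_{i\in I}\lambda_i(\xi)G_i'(\theta).$$
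Here we set $\lambda_i=0$ for $i\notin R$ and integrate over the $|R|$ remaining free unknowns.

*Upper bound.* The polynomial $p$ is homogeneous of degree $d$. Fix a monomial whose coefficient has the largest absolute value $\gamma>0$. For $q_I$, every free unknown has absolute value at most $2$, and every basic unknown has density at most $1/\alpha$. Thus
$$q_I(\theta)\le\alpha^{-d}(2n)^d\gamma/\Delta.\tag{7}$$

*Choice of $R$.* Let $J$ be the set of indices of the free $\lambda_i$. Minimize $\sum_{i\in J}\mu_i$ over $\mu\succeq0$ subject to $\sum_{i\in J}\mu_iG_i(\theta)=\sum_{i\in J}\pi_iG_i(\theta)$. An optimal vertex has at most $d$ nonzero entries, and their sum is at most $2n$. Replacing $\pi_i$ by $\mu_i$ on $J$ gives another solution of (4). Denote its free part by $\xi^0$.

Let $R$ consist of the support of $\mu$, the indices of the basic $\lambda_i$, and the indices of the $\lambda_i$ in the fixed monomial. Add one index of $I$ if this set is empty. Then $1\le|R|\le3d$.

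*Lower bound.* On the cube $U=\xi^0+[0,1/(3d)]^{|R|}$, each basic unknown moves by at most $1$. All unknowns therefore stay in $[0,2n+1]^R\times[-2,2]^d$, and
$$\tilde q_R(\theta)\ge(2n+1)^{-3d}4^{-d}\Delta^{-1}\int_U|p|.$$
Apply to $p$ the $d$-fold forward difference that corresponds to the fixed monomial, with step $1/(6d^2)$. The result is a constant of absolute value at least $\gamma(6d^2)^{-d}$. It is also a signed sum of $2^d$ values of $p$, at points shifted by at most $1/(6d)$ in each coordinate. Integrating over $\xi^0+[0,1/(6d)]^{|R|}$ gives
$$2^d\int_U|p|\ge\gamma(6d^2)^{-d}(6d)^{-3d}.$$
Together with (7) and $d\le n$, this yields
$$\frac{q_I(\theta)}{\tilde q_R(\theta)}\le\big(\alpha^{-1}\cdot2n\cdot(2n+1)^3\cdot8\cdot6d^2\cdot(6d)^3\big)^d\le K,$$
which proves (6).

*Counting.* Let $\nu$ be the sum of the $\tilde q_R$ over all $R\subseteq[Q]$ with $1\le|R|\le3d$. Then $\int\nu\le Q^{3d}$, and (6) gives
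$$|\mathcal I|=\sum_{I\in\mathcal I}\int q_I\le K\int\nu(\theta)\,\#\{I\in\mathcal I: q_I(\theta)>0\}\,d\theta.$$
So some point $\theta_\epsilon$ has $q_I(\theta_\epsilon)>0$ for at least $|\mathcal I|/(KQ^{3d})$ sets $I$. For each of them, it solves (4) with $\lambda\in[1,1+\alpha]^I$ and $y\in[-1,1]^d$.

Now let $\epsilon\to0$. Strong monotonicity keeps $\theta_\epsilon$ bounded. Along a subsequence, the collection of sets is constant and the points and weights converge. The limit point is as required. ∎

The next lemma is a form of the $\ell_1$ sampling theorem of Talagrand (1990) and Cohen and Peng (2015). We include the standard argument for the version we need.

**Lemma 2** (Sampling). *There is an absolute constant $C_0$ with the following property. For any family of at most $n$ vectors $v_i\in\mathbb R^d$, there are scores $w_i\ge0$ with $\sum_iw_i\le d$ such that the following holds. Let $\kappa\in(0,1]$, and let $\chi_i$ be independent Bernoulli variables with positive means $p_i\ge\min\{1,C_0\kappa^{-2}w_i\log n\}$. Then with probability at least $3/4$, for all $u\in\mathbb R^d$,*
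$$\Big|\sum_i\Big(\frac{\chi_i}{p_i}-1\Big)u^Tv_i\Big|\le\kappa\sum_i|u^Tv_i|,\qquad\Big|\sum_i\Big(\frac{\chi_i}{p_i}-1\Big)|u^Tv_i|\Big|\le\kappa\sum_i|u^Tv_i|.$$

*Proof.* We may assume that the $v_i$ are nonzero and span $\mathbb R^d$. By Lewis (1978), after a linear change of coordinates, $v_i=w_i\hat v_i$ with $\|\hat v_i\|=1$ and $\sum_iw_i\hat v_i\hat v_i^T=I$. Then $\sum_iw_i=d$ and $u^Ty=\sum_j(u^Tv_j)(\hat v_j^Ty)$. Hence $|u^Ty|\le\max_j|\hat v_j^Ty|$ whenever $\sum_j|u^Tv_j|\le1$.

By symmetrization and the contraction principle (Ledoux and Talagrand, 1991), the expected supremum of either left-hand side over these $u$ is at most
$$4\,\mathbb E\max_j\Big|\sum_{i:\,p_i<1}\varepsilon_i\,\frac{\chi_i}{p_i}\,\hat v_j^Tv_i\Big|,$$
where the $\varepsilon_i$ are independent random signs. Put $\beta=\kappa^2/(C_0\log n)$. For each $j$, the summands are independent, centered and bounded by $\beta$. Their variances add up to at most $\beta\sum_iw_i(\hat v_j^T\hat v_i)^2=\beta$. Bernstein's inequality bounds the expectation by $O(\sqrt{\beta\log n}+\beta\log n)=O(\kappa/\sqrt{C_0})$. Markov's inequality finishes the proof. ∎

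Now fix vectors $v_i^0,v_i^1\in\mathbb R^D$ for $i\in[n]$, and a partition of the $D$ coordinates into blocks. Call $\sigma\in\{0,1\}^n$ *$\alpha$-consistent* if each block of $\sum_i\pi_iv_i^{\sigma_i}$ vanishes for some $\pi\in[1,1+\alpha]^n$. The vector $\pi$ may depend on the block.

**Lemma 3** (Separating the means). *Suppose that $D\le c\,\eta^4\delta n/\log^2n$ with $c$ sufficiently small, and that at least $(5n)^{-13D}2^n$ vectors $\sigma$ are $(1/n)$-consistent. Then there are $\delta$-consistent $\sigma^+,\sigma^-$ with $\sigma_1^+=\sigma_1^-$ and*
$$\bar\sigma^+-\bar\sigma^-\ge2(1-\eta)e_\delta.$$

*Proof.* Put
$$\tau^*=2e_\delta=\frac{\delta}{2+\delta},\qquad\tau=(1-\eta/2)\tau^*,\qquad\kappa=\frac{\eta}{200}.$$
Then $\delta/6\le\tau\le\tau^*\le1/3$. For small $c$, the hypothesis gives $\kappa^2\tau n\ge4$. Define
$$N_\sigma(u)=\sum_i|u^Tv_i^{\sigma_i}|,\qquad s_\sigma^r=\sum_{i:\,\sigma_i=r}v_i^r\quad(r=0,1).$$

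*Step 1: a large family of similar inputs.* For a given $\sigma$, apply Lemma 2 in $\mathbb R^{2D}$ to the vectors $(v_i^0,0)$ for $\sigma_i=0$ and $(0,v_i^1)$ for $\sigma_i=1$. Take $p_i=1/k_i$, where $k_i$ is the largest admissible integer in $[n]$. Then $\sum_ip_i\le1+4C_0\kappa^{-2}D\log n$. By Markov's inequality, some sample of size $O(\kappa^{-2}D\log n)$ satisfies the conclusion of Lemma 2.

Record the sample as a list of triples $(i,\sigma_i,k_i)$. The list determines approximations of $N_\sigma(u)$, $u^Ts_\sigma^0$ and $u^Ts_\sigma^1$, each within $\kappa N_\sigma(u)$ for all $u$. There are $\exp(O(\kappa^{-2}D\log^2n))$ possible lists. For small $c$, some family $E$ of at least $e^{-\kappa^2n/2}2^n$ of the $(1/n)$-consistent inputs therefore shares one list. For all $\sigma,\sigma'\in E$ and all $u$,
$$N_{\sigma'}(u)\le2N_\sigma(u),\qquad|u^T(s_{\sigma'}^r-s_\sigma^r)|\le3\kappa N_\sigma(u).\tag{8}$$

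*Step 2: freezing a few nodes.* We use a density increment familiar from communication complexity (e.g., Göös et al., 2016). To *freeze* a node is to keep only the members of $E$ in which it takes its more frequent value, breaking ties arbitrarily. This never lowers the density of $E$ in the cube of unfrozen nodes.

Call an unfrozen node *biased* if one of its values has frequency above $(1+\kappa)/2$. Freezing it multiplies the density by more than $1+\kappa\ge e^{\kappa/2}$. Hence at most $\kappa n$ biased nodes are frozen in the whole process below.

First freeze biased nodes until none is left, and let $L'$ be the set of unfrozen nodes. Averaging the first inequality of (8) over $\sigma'\in E$ gives, for all $\sigma\in E$,
$$\sum_{i\in L'}\big(|u^Tv_i^0|+|u^Tv_i^1|\big)\le5N_\sigma(u).\tag{9}$$
Let $w_i$ be the scores of the vectors $(v_i^0,v_i^1)\in\mathbb R^{2D}$, $i\in L'$. Freeze node $1$ and the at most $\kappa n$ nodes with $w_i>2D/(\kappa n)$. Then again freeze biased nodes until none is left. The final unfrozen set $L$ has $|L|\ge(1-3\kappa)n$.

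Fix a remaining $\sigma\in E$, and let $L_r=\{i\in L:\sigma_i=r\}$. The average of $s_{\sigma'}^r-s_\sigma^r$ over the remaining $\sigma'$ is
$$\sum_{i\in L}\phi_i^rv_i^r-\sum_{i\in L_r}v_i^r,$$
where the frequencies satisfy $|\phi_i^r-1/2|\le\kappa/2$. We bound this average by (8), replace $\phi_i^r$ by $1/2$ using (9), and multiply by $2$. This gives
$$\Big|u^T\Big(\sum_{i\in L_0}v_i^r-\sum_{i\in L_1}v_i^r\Big)\Big|\le11\kappa N_\sigma(u),\qquad r=0,1.\tag{10}$$

*Step 3: changing inputs.* Apply Lemma 2 to $(v_i^0,v_i^1)$, $i\in L'$, with $p_i=\tau$ on $L_0$ and $p_i=1$ elsewhere. This is admissible because $2C_0D\log n/(\kappa^3n)\le\tau$ for small $c$. Let $S$ be the sampled part of $L_0$. By Chebyshev's inequality, $|S|\ge\tau|L_0|-\kappa\tau n$ with probability at least $3/4$.

Choose $S$ so that both this bound and the conclusion of Lemma 2 hold. By (9), the vectors $\rho^r=\sum_{i\in S}v_i^r-\tau\sum_{i\in L_0}v_i^r$ satisfy
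$$|u^T\rho^r|\le5\kappa\tau N_\sigma(u),\qquad\text{and}\qquad\sum_{i\in S}|u^Tv_i^0|\le\tau(1+5\kappa)N_\sigma(u)\le\tfrac12N_\sigma(u).\tag{11}$$
Obtain $\sigma^+$ from $\sigma$ by changing the inputs on $S$ to $1$. Then $N_{\sigma^+}\ge N_\sigma/2$.

*Step 4: hiding the change in the weights.* Set $\pi_i=1/(1+\tau)$ on $L_1\cup S$, $\pi_i=1/(1-\tau)$ on $L_0\setminus S$, and $\pi_i=1$ outside $L$. A direct computation gives
$$v:=\sum_i\pi_iv_i^{\sigma_i^+}=\sum_iv_i^{\sigma_i}+\frac{\tau\big(\sum_{L_0}v_i^1-\sum_{L_1}v_i^1\big)+\rho^1}{1+\tau}-\frac{\rho^0}{1-\tau}.$$
Let $u$ be supported on one block. Since $\sigma$ is $(1/n)$-consistent, $|u^T\sum_iv_i^{\sigma_i}|\le N_\sigma(u)/n\le\kappa\tau N_\sigma(u)$. With (10) and (11), we obtain
$$|u^Tv|\le25\kappa\tau N_\sigma(u)\le50\kappa\tau N_{\sigma^+}(u).$$
The function $N_{\sigma^+}$ is the support function of the convex set $\{\sum_it_iv_i^{\sigma_i^+}:|t_i|\le1\}$. Hence this block of $v$ can be cancelled by changing each weight by at most $50\kappa\tau\le\eta\tau^*/4$.

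Since $\tau^*-\tau=\eta\tau^*/2$ and $(1+\tau^*)^{-2}\ge9/16$, the changed weights lie in $[1/(1+\tau^*),1/(1-\tau^*)]$. The endpoints of this interval have ratio $1+\delta$. After scaling the weights, we see that $\sigma^+$ is $\delta$-consistent.

Exchanging $0$ and $1$ in Steps 3 and 4 gives $\sigma^-$ from the same $\sigma$. Neither construction changes node $1$, and
$$\bar\sigma^+-\bar\sigma^-\ge\tau|L|/n-2\kappa\tau\ge(1-5\kappa)\tau\ge(1-\eta)\tau^*.\qquad∎$$

It remains to approximate a general reformulation by smooth ones. For $l=1,2,\dots$, fix a smooth symmetric probability kernel supported in the ball of radius $1/l$. Let $h_i^l$ be its convolution with the Moreau envelope $\min_z\{h_i(z)+\frac l2\|z-\cdot\|^2\}$. Let $\Phi_i^l$ be its convolution with $\Phi_i$, plus $\mathrm{id}/l$. Then $G_i^l=\nabla h_i^l+\Phi_i^l$ is smooth and strongly monotone.

**Lemma 4** (Smoothing). *Fix an input $b$. If $\pi^l\to\pi$ in $[1,1+\delta]^n$ and $\sum_i\pi_i^lG_i^l(\theta^l)=0$, then $\{\theta^l\}$ is bounded and its cluster points lie in $\Theta(b,\pi)$. The same holds along subsequences.*

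*Proof.* The Moreau envelopes are continuous and increase pointwise to $h_i$. The convolution adds an amount between $0$ and $1/(2l)$. Hence $h_i^l\to h_i$ pointwise, and $\liminf h_i^l(z^l)\ge h_i(z)$ whenever $z^l\to z$.

For $\theta'\in\bigcap_i\operatorname{dom}h_i$, put
$$\Gamma(z)=\sum_i\pi_i\big[\Phi_i(\theta')^T(z-\theta')+h_i(z)-h_i(\theta')\big],$$
and define $\Gamma^l$ in the same way from $\pi^l,\Phi_i^l,h_i^l$. By Minty's lemma, $z\in\Theta(b,\pi)$ if and only if $\Gamma(z)\le0$ for every such $\theta'$.

Monotonicity and convexity give $\Gamma^l(\theta^l)\le0$. For a fixed $\theta^*\in\Theta(b,\pi)$, we have $\Gamma^l(\theta^*)\to\Gamma(\theta^*)\le0$. Since $\Gamma^l$ is convex, every cluster point of points $z^l$ on the segments $[\theta^*,\theta^l]$ lies in $\Theta(b,\pi)$. If $\{\theta^l\}$ were unbounded, this set would contain points at every distance from $\theta^*$, contrary to Definition 1. Taking $z^l=\theta^l$ completes the proof. ∎

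**Proof of Theorem 1.** Under either hypothesis, $D\le n$. First suppose that the scheme is an algorithm, or a reformulation in which each $G_i=\nabla h_i+\Phi_i$ is $C^1$ and strongly monotone. For $\theta\in\mathbb R^D$, define $v_i(\theta,b_i)\in\mathbb R^D$ as follows.

- For a reformulation, $v_i(\theta,b_i)=G_i(\theta)$, and there is one block.
- For an algorithm, write $\theta=(\theta^1,\dots,\theta^T)$. Block $k$ of $v_i(\theta,b_i)$ is $\theta^k-z_i^k$, where $z_i^k$ is the message that node $i$ with input $b_i$ sends after receiving $\theta^1,\dots,\theta^{k-1}$.

The *outcome* of a scheme is the solution of (3), or the sequence of received vectors, which is the same at all nodes. In both cases, $\theta$ is a possible outcome for $b$ under imbalance at most $\alpha$ exactly when each block of $\sum_i\pi_iv_i(\theta,b_i)$ vanishes for some $\pi\in[1,1+\alpha]^n$. For algorithms this follows by induction on the rounds.

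Let each node have at most $M$ possible inputs. We apply Lemma 1 with one map for each pair $(i,b_i)$, so $Q\le nM$. For a reformulation we apply it once. For an algorithm we apply it round by round to the maps $\theta^k\mapsto\theta^k-z_i^k$, each time keeping the inputs that share the new vector $\theta^k$. In both cases, one $\theta$ is a possible outcome under imbalance at most $\alpha$ for at least the fraction
$$\Big(\frac{\alpha}{(5n)^9(nM)^3}\Big)^D\tag{12}$$
of all inputs.

For (a), take binary inputs and $\alpha=1/n$. Then (12) is at least $(5n)^{-13D}$. Apply Lemma 3 to $v_i^r=v_i(\theta,r)$. It gives two inputs that agree at node $1$, share the outcome $\theta$ under imbalance at most $\delta$, and have means at least $2(1-\eta)e_\delta$ apart.

For (b), take $\alpha=\delta$, $b_1=0$, and $b_i\in\{jM^{-i}:0\le j<M\}$ for $i\ge2$. The means of these $M^{n-1}$ inputs are at least $M^{-n}/n$ apart. Since $3D<n-1$, there is an $M=M(n,\delta)$ for which (12) exceeds $M^{-(n-1)}$. Then two distinct inputs share an outcome.

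In each case the scheme gives the same answer on the two inputs. Its error is therefore at least half the difference of their means.

For a general reformulation, apply this construction to each smoothing $G_i^l$. There are finitely many pairs of inputs, and $M$ does not depend on $l$. Along a subsequence, the pair $(b,b')$ is constant and the two weight vectors converge to $\pi$ and $\pi'$. By Lemma 4, the shared solutions have a cluster point in $\Theta(b,\pi)\cap\Theta(b',\pi')$. The same error bounds follow. ∎

**Remark 3.** Suppose that a reformulation of (1) has $\theta=(x,t)\in\mathbb R^{m+s}$ and $\Phi_i=0$, and that the $x$-part of every solution is optimal. Embed (2) along the first axis of $\mathbb R^m$. All solutions then satisfy $x_2=\dots=x_m=0$, so we may restrict every $h_i$ to this subspace. Theorem 1(b) gives $s\ge(n-4)/3$ augmented variables, however large $m$ is.

## 5. Illustrative Examples

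**Example 1** (The threshold $\delta n$). Split the nodes into $\lceil\delta n\rceil$ nonempty groups of size at most $\lceil1/\delta\rceil$. Node $i$ approximates $b_i$ within $2^{-\ell}$ by $\sum_{j\le\ell}\beta_{ij}2^{-j}$, where $\beta_{ij}\in\{0,1\}$. Introduce one variable $t_{Bj}$ for each group $B$ and digit $j$. Let $\varphi$ be the piecewise linear interpolation of $t^2/2$ at the integers, and give node $i\in B$ the objective
$$h_i=\sum_{j=1}^{\ell}\big(\varphi(t_{Bj})-|B|\,\beta_{ij}\,t_{Bj}\big).$$
By the Cauchy–Schwarz inequality, the weighted and ordinary means of the digits $\beta_{ij}$ over $B$ differ by at most $\delta/4$. Also $|B|\delta/4<1/2$, and $\partial\varphi(k)=[k-\frac12,k+\frac12]$ at each integer $k$. The unique minimizer is therefore $t_{Bj}=\sum_{i\in B}\beta_{ij}$ for all admissible weights.

This gives error at most $2^{-\ell}$ in dimension $\ell\lceil\delta n\rceil$. Consequently, for $\delta\ge1/n$ and $n^{-O(1)}\le\varepsilon\le e_\delta/2$, the least dimension that solves (2) within $\varepsilon$ is $\delta n$ up to logarithmic factors.

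**Example 2** (Trading variables for rounds). An algorithm can transmit the same counts, any number of them per round. In the coordinate for $(B,j)$, the nodes of $B$ send $n\beta_{ij}$ and all others send $0$. A count $k$ is received as a number in $[k/(1+\delta),k(1+\delta)]$. These intervals are disjoint for $0\le k\le\lceil1/(4\delta)\rceil$. With groups of at most that size, $\lceil\ell\lceil4\delta n\rceil/d\rceil$ rounds give error at most $2^{-\ell}$. Short messages are thus possible, and Theorem 1 determines the number of rounds they cost up to logarithmic factors.

**Example 3** (Two nodes per variable). For even $n$ and $\mu>0$, let
$$h_{2j-1}=e^{\mu(t_j-b_{2j-1})},\qquad h_{2j}=e^{\mu(b_{2j}-t_j)}.$$
The minimizer has $t_j$ within $\delta/(2\mu)$ of $(b_{2j-1}+b_{2j})/2$. Dimension $n/2$ therefore allows an arbitrarily small error. So Proposition 1 does not extend to different objectives, and the constant $1/3$ in Theorem 1(b) cannot be raised above $1/2$.

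**Example 4** (Role of the hypotheses). Let $\psi:[0,1]\to[0,1]^n$ be a space-filling curve and put $h_i(t)=|\psi_i(t)-b_i|$. Every global minimizer of $\sum_i\pi_ih_i$ determines $b$, with $d=1$. Hence convexity cannot be replaced by continuity. Determinism is also needed in Theorem 1(a), since reading the inputs of $d$ randomly chosen nodes gives root-mean-square error at most $1/(2\sqrt d)$.

## 6. Conclusions

Every exact convex or monotone reformulation needs a number of augmented variables proportional to $n$, however small the imbalance. For reformulations, this answers the question of Xie et al. (2017). Below the threshold $\delta n$, up to logarithmic factors, augmented variables give asymptotically no gain in worst-case accuracy. Algorithms based on weighted sums can shorten their messages only by spending proportionally more rounds.

The results do not cover nodes that use their own weights or individual incoming messages. The logarithmic gap, the best constant for exact reformulations, and the optimal error of randomized schemes remain open. It is also open whether about $\delta n$ variables suffice for approximately solving the general problem (1).
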